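# Faster Exact Algorithms for Adaptive Intrusion Detection Thresholds in Dynamical Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anomaly detector guarding a physical process should be sensitive when an attack would be expensive, and tolerant when false alarms matter more. Ghafouri et al. cast the choice of a threshold schedule as an attacker-defender game. For $T$ timesteps and a set $\Delta$ of attainable detection delays, they solve it in $O(T^4|\Delta|^2)$ time, which is $O(T^6)$ in the worst case. Their later extension to several attack types takes time exponential in the number of types.

We solve the original game exactly in $O(Td^3\log T)$ arithmetic operations, where $d\le T$ bounds the delays. For bounded $d$, this is optimal in the algebraic computation tree model. With a recent subcubic shortest-path algorithm as a subroutine, the worst case becomes $O(T^{4-\varepsilon})$ for a constant $\varepsilon>0$. We then consider any number of attack types that can be *ordered* by how much raising the threshold slows their detection, as is the case for the first-order delays of CUSUM. For such types, we compute optimal deterministic and randomized schedules in polynomial time. For a union of two ordered families, the deterministic problem is strongly NP-hard.

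## 1 Introduction

An intruder who controls the sensors of a water network or a power grid does harm until he is noticed, and the harm depends on when he strikes. Operators commonly watch for such intrusions with a sequential change detector. Lowering its threshold shortens the intruder's stay, but it also produces false alarms that someone must investigate. Since the stakes vary over the day, it is natural to vary the threshold too.

Ghafouri, Abbas, Laszka, Vorobeychik, and Koutsoukos [1] made this precise. The defender commits to a threshold for each of $T$ timesteps and pays for false alarms and reconfigurations. The attacker then picks the most damaging starting time. The main theorem of [1] gives an exact algorithm, which runs a dynamic program once for every possible value of the damage and takes $O(T^4|\Delta|^2)$ time.

The journal version [2] also lets the attacker choose among $\ell$ attack types. With a threshold set $E$ and delays $\Delta=\{0,\dots,d\}$, its running time is $O(T^2|\Delta|^{\ell+2}\ell^2|E|)$. (We quote this bound from memory, for comparison only. No proof below relies on it.) We know of no faster exact algorithm for either game.

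We improve the dependence on both the horizon and the number of types.

- **One attack type.** The game of [1] can be solved in $O(Td^3\log T)$ time with no additional assumption (Theorem 1). The factor $T\log T$ is necessary for algebraic computation trees (Proposition 3). A variant takes $O(T^2d|\Delta|\log T)$ time (Proposition 1), so the bound of [1] improves by a factor of at least order $T|\Delta|/\log T$ for all parameter values.
- **Ordered attack types.** If the delays have increasing differences (Definition 1), the game of [2] can be solved in $O(\ell\,T d^4|E|^3(\ell+\log T))$ time (Theorem 2). Under the same condition, optimal randomized schedules can be computed in polynomial time (Proposition 2). Randomization was left for future work in [1].
- **Two ordered families.** Finding an optimal deterministic schedule is strongly NP-hard (Theorem 3). Thus, the ordering condition cannot simply be dropped unless P = NP.

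Sections 2 and 3 set up the model and the game. Section 4 gives the algorithms, and Section 5 gives the lower bounds. Section 6 reviews related work, and Section 7 lists what remains open.

## 2 System Model

We use the model of [1], with attack types as in [2]. Table 1 collects the notation.

**Table 1.** List of Symbols

| Symbol | Description |
|---|---|
| $T$, $\ell$ | numbers of timesteps and attack types |
| $\mathcal D(k,\lambda)$ | damage at timestep $k$ from an ongoing attack of type $\lambda$ |
| $E$ | finite set of available thresholds |
| $\delta(\eta,\lambda)$ | delay of threshold $\eta$ against type $\lambda$ |
| $d$ | integer bound on the delays, capped at $T$ |
| $FP(\eta)$ | false positive rate of threshold $\eta$ |
| $C$, $C_d$ | costs of a false alarm and of a threshold change |

### 2.1 Attack Model

Time runs over $\{1,\dots,T\}$, where $T\ge2$. An attack consists of a starting time $a$ and a type $\lambda\in\{1,\dots,\ell\}$. It causes damage $\mathcal D(k,\lambda)\ge0$ at every timestep $k$ from $a$ up to and including its detection. We write
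$$\bar{\mathcal D}_\lambda(a,b)=\sum_{k=a}^{\min\{b,T\}}\mathcal D(k,\lambda).$$
An attack that is never detected does damage until time $T$, as in the base case of the recursion in [1].

### 2.2 Detector

Each threshold $\eta\in E\subset\mathbb R$ has a false positive rate $FP(\eta)\in[0,1]$ and real delays $\delta(\eta,\lambda)\ge0$. The rate is nonincreasing in $\eta$, and the delays are nondecreasing in $\eta$. Let $d$ be the least positive integer that bounds all delays, or $T$ if that is smaller.

**Definition 1** (Ordered Types). A family of attack types is *ordered* if it can be numbered so that, for all thresholds $\eta<\eta'$, the difference $\delta(\eta',\lambda)-\delta(\eta,\lambda)$ is nondecreasing in $\lambda$.

The definition places no restriction on the damages. If such a numbering exists, sorting the types by $\delta(\max E,\lambda)-\delta(\min E,\lambda)$ finds one.

**Example (CUSUM).** Suppose that an attack of type $\lambda$ gives the CUSUM statistic a drift $I_\lambda>0$. To first order, its delay is $\eta/I_\lambda$ [5]. These delays are ordered by decreasing drift. More generally, delays of the form $\alpha(\eta)\beta_\lambda+\gamma_\lambda$ are ordered whenever $\alpha$ is nondecreasing and $\beta_\lambda\ge0$. A table of measured delays need not be ordered.

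## 3 Problem Statement

**Strategic Choices.** The defender selects an adaptive threshold, or *schedule*, $\boldsymbol\eta=(\eta_1,\dots,\eta_T)\in E^T$. The attacker observes it and selects $(a,\lambda)$. The detection time is
$$\sigma(\boldsymbol\eta,a,\lambda)=\min\{k\in\{1,\dots,T\}:\ k-\delta(\eta_k,\lambda)\ge a\},$$
where $\min\emptyset=\infty$. This time is nondecreasing in $a$. Rounding the delays up to integers does not change it, so Definition 1 only needs to hold before rounding.

**Defender's Loss and Attacker's Payoff.** For given $C,C_d\ge0$, the operating cost and the attacker's payoff are
$$\mathcal C(\boldsymbol\eta)=C_d\,|\{k<T:\eta_k\ne\eta_{k+1}\}|+C\sum_{k=1}^TFP(\eta_k),\qquad 
\mathcal P(\boldsymbol\eta,a,\lambda)=\bar{\mathcal D}_\lambda\big(a,\sigma(\boldsymbol\eta,a,\lambda)\big).$$

**Definition 2** (Optimal Adaptive Threshold). A schedule is *optimal* if it minimizes the loss against a best response,
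$$\mathcal L(\boldsymbol\eta)=\mathcal C(\boldsymbol\eta)+\max_{a,\lambda}\mathcal P(\boldsymbol\eta,a,\lambda).$$

For $\ell=1$, this is the problem of [1].

## 4 Selection of Optimal Thresholds

As in [1], arithmetic operations and comparisons take unit time. Fix a constant $\mu\in(2,3]$ such that all-pairs shortest path distances (APSP) in an $n$-node digraph with nonnegative real lengths can be computed in $O(n^\mu)$ time. The Floyd–Warshall algorithm gives $\mu=3$.

Following the integer-weight result of Alman and Vassilevska Williams [3], Chan et al. [4, Section 4] give a deterministic algorithm for real weights with some $\mu<3$. Only our $O(T^{4-\varepsilon})$ bound depends on these preprints.

### 4.1 One Attack Type

We omit $\lambda$ and, following [1], identify thresholds with their integer delays. Among thresholds with equal delay, only a cheapest one is needed. Capping the delays at $T-1$ changes no payoff. A schedule is therefore a sequence $\delta_1,\dots,\delta_T$ in a set $\Delta\subseteq\{0,\dots,\min\{d,T-1\}\}$.

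Let
$$c(m)=C\cdot FP(m)-C\min_{m'\in\Delta}FP(m'),\qquad g(j,m)=c(m)+\min\{C_d,\ j\,c(m)\}.$$
We use $c(m)$ as the false alarm cost of one timestep. This shifts all losses by the same constant and provides a delay $m_0$ with $c(m_0)=0$.

We build a layered graph $G$ whose layer $a$ describes the fate of the attack starting at $a$. Layer $0$ is a source $s$, and layer $T+1$ is a sink $t=\bot_{T+1}$. For $1\le a\le T$, layer $a$ contains:

- a *tight* node $\langle a,m\rangle$ for each $m\in\Delta$ with $a+m\le T$, representing $\sigma(a)=a+m$ and $\delta_{a+m}=m$;
- a *slack* node $[a,m]$ for each $1\le m\le d$ with $a+m\le T$, representing $\sigma(a)=a+m$ and $\delta_{a+m}<m$;
- a node $\bot_a$, representing $\sigma(a)=\infty$.

Tight and slack nodes have *time* $a+m$ and *label* $\bar{\mathcal D}(a,a+m)$. The label of $\bot_a$ is $\bar{\mathcal D}(a,T)$. Each layer has at most $2d+2$ nodes. The following arcs are present whenever both ends exist.

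| From | To | Length |
|---|---|---|
| $s$ | $\langle1,m\rangle$ | $g(m,m)$ |
| $s$ | $[1,m]$ | $C_d$ |
| $\langle a,m\rangle$ | $\langle a+1,m\rangle$ | $c(m)$ |
| $\langle a,m\rangle$ | $\langle a+1,m'\rangle$, $m'>m$ | $C_d+g(m'-m,m')$ |
| $\langle a,m\rangle$ | $[a+1,m]$ | $C_d$ |
| $\langle a,m\rangle$ | $[a+1,m']$, $m'>m$ | $2C_d$ |
| $[a,m]$ | $[a+1,m-1]$ | $0$ |
| $[a,m]$ | $\langle a+1,m-1\rangle$ | $c(m-1)$ |
| $\langle a,m\rangle$ | $\bot_{a+1}$ | $C_d$ if $a+m<T$, otherwise $0$ |
| $\bot_a$ | $\bot_{a+1}$ | $0$ |

**Theorem 1.** *With one attack type, Algorithm 1 returns an optimal schedule in $O(Td^\mu\log T)$ time. This is $O(Td^3\log T)$ with Floyd–Warshall, and it is $O(T^{4-\varepsilon})$ for a constant $\varepsilon>0$ with the algorithm of [4].*

> **Algorithm 1.** Optimal Schedule for One Attack Type
>
> 1. Build $G$, and sort its nodes other than $s,t$ by nondecreasing label as $x_1,\dots,x_n$.
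> 2. For every $i$, compute the length $\mathrm{dist}(i)$ of a shortest $s$–$t$ path whose interior lies in $\{x_1,\dots,x_i\}$. Use the recursion in Part 3 below.
> 3. Choose $i$ minimizing $\mathrm{dist}(i)+\mathrm{label}(x_i)$, and find a corresponding path.
> 4. Convert the path to a schedule as in Part 2 below.

*Proof.* Parts 1 and 2 show that the optimal loss is the minimum, over $s$–$t$ paths, of length plus largest label. Part 3 bounds the running time.

**1) From Schedules to Paths.** Fix a schedule. Since $\delta_T\le T-1$, the time $\sigma(1)$ is finite. Every finite $\sigma(a)$ is at most $a+d$. Hence each layer has exactly one node describing its attack, and the label of that node is the attack's payoff.

If attack $a$ is slack, then $\sigma(a+1)=\sigma(a)$. If it is tight and $a<T$, then $\sigma(a+1)>\sigma(a)$. Therefore, these nodes form an $s$–$t$ path. We show that its length is at most the operating cost.

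Cut the path at its tight nodes. Consider a piece from $\langle a,m\rangle$, with time $k=a+m$, to the next tight node, with time $k'=\sigma(a+1)$. Put $m'=k'-a-1$, so that $m'-m$ timesteps lie strictly between $k$ and $k'$. Charge to this piece the false alarms at $k+1,\dots,k'$ and the changes within $\delta_k,\dots,\delta_{k'}$. The charge includes $c(\delta_{k'})$, and the following facts hold.

- (i) If $m'>m$, then $\delta_{k+1}\ne\delta_k$. Otherwise, attack $a+1$ would be detected at $k+1$.
- (ii) If attack $a+1$ is slack, then $\delta_{k'-1}\ne\delta_{k'}$. Otherwise, it would be detected by $k'-1$. When $m'>m$, this change is different from the one in (i).
- (iii) If attack $a+1$ is tight, then $\delta_{k+1},\dots,\delta_{k'}$ either all equal $m'$ or contain a change. They therefore cost at least $g(m'-m,m')$, not counting the change in (i).

For each of the four possible first arcs of the piece, these facts show that the charge is at least its length.

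For the piece leaving $s$, the arguments of (ii) and (iii) apply to $\delta_1,\dots,\delta_{\sigma(1)}$. If the last tight node has time $k<T$, the argument of (i) gives $\delta_{k+1}\ne\delta_k$, which pays for the final piece. No cost is charged twice.

**2) From Paths to Schedules.** Fix an $s$–$t$ path. It has at least one tight node, and the times of its tight nodes strictly increase. Set $\delta_{a+m}=m$ for each tight node $\langle a,m\rangle$.

Suppose that a tight node with delay $m$ is entered directly from $s$ or from another tight node, leaving a gap of $j$ unassigned timesteps before it. If $j\,c(m)\le C_d$, fill that gap with $m$. Fill all remaining timesteps with $m_0$.

A gap filled with $m_0$ has no false alarm cost. It causes at most two changes, and at most one if it is the initial or final gap. An empty gap between two tight nodes causes at most one change, and none if their delays agree. Comparing with the arc table, each piece of the schedule costs at most the length of the corresponding piece of the path.

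If the path visits $\langle a,m\rangle$, attack $a$ is detected by time $a+m$. If it visits $[a,m]$, it goes on to a tight node $\langle a',m'\rangle$ with $a'>a$ and $a'+m'=a+m$, so the same conclusion holds. The label of $\bot_a$ bounds the payoff of attack $a$ in any case. Thus, the loss is at most the path's length plus its largest label.

Step 3 minimizes this quantity over all paths. Together with Part 1, this proves that the returned schedule is optimal.

**3) All Damage Constraints at Once.** Let $w=2d+2$, so that $n\le Tw$. We recursively halve the index range $(0,n]$. For a range $I=(i,j]$, call $x_1,\dots,x_i$ *open* and $x_{i+1},\dots,x_j$ *pending*.

A *summary* of $I$ designates some layers, including $0$ and $T+1$, as *cuts*. Two consecutive cuts bound a *strip*. The *terminals* of a strip are all nodes of its two cuts and the pending nodes strictly between them. We require that

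$$\text{each strip has at most } w \text{ pending nodes strictly between its cuts.}\tag{1}$$

For each ordered pair of terminals of a strip, the summary stores the length of a shortest path whose interior nodes are all open.

We use two operations. Each needs distances in which only certain nodes may be intermediate. Such distances take one APSP computation, after splitting every other node into a copy with only outgoing arcs and a copy with only incoming arcs.

*Restricting to a half of $I$.* Every newly open node inside a strip is one of its terminals. Splitting paths at these nodes shows that the new table is the distance table of the old one, with only the newly open nodes allowed as intermediates. We then discard the terminals outside the cuts that are no longer pending. Condition (1) is preserved.

*Deleting a cut.* A path with open interior that crosses the deleted layer does so at exactly one open node. Hence the table of the merged strip is obtained from the two old tables by allowing the open nodes of that layer as intermediates. At most $5w$ terminals are involved. The pending nodes of the deleted layer remain terminals.

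To *reduce* a summary, scan its inner cuts from left to right, and delete each one whose deletion preserves (1). A retained cut cannot become deletable later, since strips only grow. Afterwards, the union of any two adjacent strips has more than $w$ pending nodes in its interior. A reduced summary therefore has at most $2|I|/w+1$ strips. If $|I|\le w$, it has one strip, whose $|I|+2$ terminals are $s$, $t$, and the pending nodes.

For $(0,n]$, start with every layer as a cut and the arc lengths as tables, and reduce. This takes $O(Tw^\mu)$ time. To pass from a range to either half, restrict and then reduce. At a range $(i-1,i]$ with table $\rho$, report
$$\mathrm{dist}(i)=\min\{\rho(s,t),\ \rho(s,x_i)+\rho(x_i,t)\}.$$

If $|I|>w$, passing to the halves takes $O(|I|/w)$ APSP computations on $O(w)$ nodes, or $O(|I|w^{\mu-1})$ time. Such ranges occur on $O(\log T)$ levels of the recursion, and their sizes sum to at most $Tw$ on each level.

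If $|I|\le w$, passing to the halves takes $O(|I|^\mu)$ time. The whole recursion below $I$ then takes $O(|I|^\mu)=O(|I|w^{\mu-1})$ time, and the maximal ranges of this kind are disjoint.

Thus, Step 2 takes $O(Tw^\mu\log T)$ time. The other steps take $O(Td^2+Td\log T)$ time. The worst-case bound follows from $d\le T$. ∎

When there are few attainable delays but some are very long, it is faster to treat the damage constraints separately.

**Proposition 1.** *With one attack type, an optimal schedule can also be found in $O(T^2d|\Delta|\log T)$ time.*

*Proof.* There are $O(Td)$ labels. For each label $P$, we find a shortest path through nodes of label at most $P$ in $O(T|\Delta|\log T)$ time, without building the arcs. In each layer, the admissible tight and slack nodes are those whose time is at most some bound, which binary search finds.

Process the layers in order. At layer $a$, keep the distance $V(m)$ to each $\langle a,m\rangle$, the distance to $\bot_a$, and an array $U$ in which $U(a+m)$ is the distance to $[a,m]$. Untouched entries of $U$ are infinite.

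An arc between slack nodes has length zero, preserves the time, and does not increase the label. It therefore requires no update to $U$. The arcs from one tight node to admissible slack nodes require one point update and one range update of the form $U(k)\leftarrow\min\{U(k),y\}$. An arc from a slack node to a tight node requires one lookup, made before the updates for the new layer. A segment tree supports each operation in $O(\log T)$ time.

For arcs between tight nodes, we need, for each $m'\in\Delta$,
$$V(m'),\qquad \min_{m<m'}V(m),\qquad \min_{m<m'}\{V(m)-m\,c(m')\}.$$
The second quantity is a prefix minimum. The third is the lower envelope of the lines $y\mapsto V(m)-my$ with $m<m'$ and $V(m)$ finite, evaluated at $c(m')$. As $m'$ increases, lines arrive in order of slope. We keep their envelope on a stack and query it by binary search.

Each layer thus takes $O(|\Delta|\log T)$ time. Storing the preceding tight node with each value recovers the schedule. ∎

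### 4.2 Ordered Attack Types

With several types, a forward dynamic program must remember the oldest undetected attack of each type. For ordered types, we avoid this by proceeding one type at a time.

**Theorem 2.** *If the attack types are ordered, an optimal schedule can be found in time*
$$O\big(\ell\,Td\,(\ell+\log T)\,(d|E|)^\mu\big).$$

*Proof.* We first show that the timesteps that matter to the different types form nested sets. We then optimize over nested sets, and finally search over the damage.

**1) Nested Records.** Number the types as in Definition 1. A *point* is a pair $u=(k,\eta)$ with $1\le k\le T$ and $\eta\in E$. Its time is $k_u=k$, and we set $f_\lambda(u)=k-\delta(\eta,\lambda)$. Add a point $s$ at time $0$ with $f_\lambda(s)=0$, and a point $t$ at time $T+1$.

A pair $(u,v)$ is *short* if $0<k_v-k_u\le d$. Its *exposure* to type $\lambda$ is
$$X_\lambda(u,v)=\bar{\mathcal D}_\lambda\big(a_\lambda(u),k_v\big),$$
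where $a_\lambda(u)$ is the least positive integer greater than $f_\lambda(u)$.

A schedule selects one point at each time. For a fixed schedule, we identify times with their points. A *chain* is a set of times that contains $0$ and $T+1$ and whose consecutive pairs, called *links*, are short.

Call $k\in\{1,\dots,T\}$ a *$\lambda$-record* if $f_\lambda(k)\ge f_\lambda(j)$ for all $1\le j<k$. Let $R^*_\lambda$ consist of $0$, $T+1$, and the $\lambda$-records. Time $1$ is always a record. The record following a record $k$ is the first $j>k$ with $f_\lambda(j)\ge f_\lambda(k)$, if there is one. Hence consecutive elements $k<k'$ of $R^*_\lambda$ satisfy
$$f_\lambda(j)\le f_\lambda(k)\quad\text{for all }1\le j<k'.\tag{2}$$

We prove three claims.

*(a) $R^*_\lambda$ is a chain.* Let $k$ be a record. If $k+d>T$, then $T+1$ is within distance $d$ of $k$. Otherwise $d<T$, so $d$ bounds all delays and $f_\lambda(k+d)\ge k\ge f_\lambda(k)$. The next record is then at most $k+d$.

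*(b) $R^*_1\supseteq\dots\supseteq R^*_\ell$.* Let $k$ be a $(\lambda+1)$-record, and let $1\le j<k$. We need $\delta(\eta_k,\lambda)-\delta(\eta_j,\lambda)\le k-j$. If $\eta_k\le\eta_j$, the left side is at most zero. Otherwise, Definition 1 bounds it by $\delta(\eta_k,\lambda+1)-\delta(\eta_j,\lambda+1)$, which is at most $k-j$.

*(c) For every chain $R$, the largest exposure $X_\lambda$ of a link is at least $\max_a\mathcal P(\boldsymbol\eta,a,\lambda)$. Equality holds for $R=R^*_\lambda$.* Given $a$, let $k'$ be the first positive element of $R$ such that $k'=T+1$ or $f_\lambda(k')\ge a$. Its predecessor $k$ has $a_\lambda(k)\le a$, and the attack does no damage after $k'$. Its payoff is therefore at most $X_\lambda(k,k')$.

Conversely, let $(k,k')$ be a link of $R^*_\lambda$. If $a_\lambda(k)>T$, its exposure is zero. Otherwise, (2) shows that the attack starting at $a_\lambda(k)$ is not detected before $k'$. That attack earns at least $X_\lambda(k,k')$.

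**2) Optimizing over Nested Chains.** Join $(k,\eta)$ to $(k+1,\eta')$ by an arc of length $C\cdot FP(\eta')$, plus $C_d$ if $\eta\ne\eta'$. Join $s$ to $(1,\eta)$ with length $C\cdot FP(\eta)$, and join $(T,\eta)$ to $t$ with length zero. In this *base graph*, the $s$–$t$ paths are the schedules, and their lengths are the operating costs. Let $W_0$ be its distance function.

Suppose that each short pair has penalties $\pi_\lambda(u,v)\in[0,\infty]$. For $\lambda=1,\dots,\ell$, let $W_\lambda$ be the distance function of the graph whose arcs are the short pairs, with lengths
$$W_{\lambda-1}(u,v)+\pi_\lambda(u,v).$$
We claim that
$$W_\ell(s,t)=\min_{\boldsymbol\eta,\ R_1\supseteq\dots\supseteq R_\ell}\Big\{\mathcal C(\boldsymbol\eta)+\sum_{\lambda=1}^{\ell}\ \sum_{(u,v)\text{ link of }R_\lambda}\pi_\lambda(u,v)\Big\},\tag{3}$$
where each $R_\lambda$ is a chain.

We prove by induction on $\lambda$ the corresponding statement for every $W_\lambda(u,v)$ with $k_u<k_v$. Here the minimum is over base paths from $u$ to $v$, together with nested chains $R_1\supseteq\dots\supseteq R_\lambda$ running from $k_u$ to $k_v$. The case $\lambda=0$ is the definition.

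For $\lambda\ge1$, the points of $R_\lambda$ belong to all the chains. Cutting at these points leaves, for each link of $R_\lambda$, a base path with $\lambda-1$ nested chains. Conversely, any such pieces can be joined at their common endpoints. Lengths and penalties add in both directions, which gives the recursion defining $W_\lambda$. This proves (3).

For a damage bound $P$, set $\pi_\lambda(u,v)=0$ if $X_\lambda(u,v)\le P$, and set it to $\infty$ otherwise. By (c), any schedule with a finite value in (3) has all payoffs at most $P$. By (a)–(c), any schedule with all payoffs at most $P$ has nested chains of zero penalty. Therefore, $W_\ell(s,t)$ is the least operating cost subject to the damage bound $P$.

**3) Searching over the Damage.** Each exposure is the value $\bar{\mathcal D}_\lambda(a,k)$ of the triple $(\lambda,a,k)=(\lambda,a_\lambda(u),k_v)$. This triple satisfies $1\le a\le k\le T+1$ and $k-a\le2d$, so there are $O(\ell Td)$ triples.

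Start with all penalties infinite, and process the triples in nondecreasing order of value. For a triple of value $P$, set the penalties associated with it to zero and record $W_\ell(s,t)+P$. By (c) and (3), each finite recorded number bounds the loss of a corresponding schedule from above.

Let $P^*$ be the best-response payoff against an optimal schedule. By (c), it is the value of a triple. After the last triple of value $P^*$, the recorded number is at most the optimal loss. Hence the smallest recorded number is the optimal loss.

It remains to maintain $W_\ell(s,t)$. Let $Q_j$ be the set of points with time in $[jd,(j+1)d)$, for $0\le j\le J=\lfloor(T+1)/d\rfloor$. For $1\le j\le J$, let $A_j$ be the restriction of $W_\ell$ to $Q_{j-1}\times Q_j$. Every $s$–$t$ path of short pairs visits every $Q_j$. Thus, $W_\ell(s,t)$ is the $(s,t)$ entry of the min-plus product of $A_1,\dots,A_J$. We store this product in a balanced binary tree of partial products.

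All arcs point forward in time. Hence $A_j$ depends only on pairs within $Q_{j-1}\cup Q_j$, and it can be computed by $\ell+1$ APSP computations on at most $2d|E|$ points. A triple $(\lambda,a,k)$ affects only pairs ending at time $k$, so it changes at most two matrices $A_j$.

A min-plus product is an APSP computation on three layers. Recomputing these two matrices and their $O(\log T)$ ancestors therefore takes $O((\ell+\log T)(d|E|)^\mu)$ time. Multiplying by the number of triples gives the stated bound, which also covers sorting and initialization.

To recover the schedule, repeat the computation up to the best triple and expand shortest paths from $W_\ell$ down to $W_0$. Each level has at most $T+1$ arcs, and each arc is found from the stored tables in $O(d|E|)$ time. ∎

### 4.3 Randomized Thresholds

Suppose now that the defender commits to a distribution $p$ over schedules. The attacker knows $p$ but observes nothing about the schedule drawn. The defender's loss is
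$$\mathbb E_p[\mathcal C(\boldsymbol\eta)]+\max_{a,\lambda}\mathbb E_p[\mathcal P(\boldsymbol\eta,a,\lambda)].$$

**Proposition 2.** *For ordered attack types and rational input, a distribution minimizing this loss can be computed in time polynomial in the input size.*

*Proof.* The problem is a linear program with one variable per schedule and one for the maximum. Its dual maximizes $y$ over distributions $q$ on the $\ell T$ attacks, subject to
$$y\le\mathcal C(\boldsymbol\eta)+\sum_{a,\lambda}q(a,\lambda)\,\mathcal P(\boldsymbol\eta,a,\lambda)\quad\text{for every }\boldsymbol\eta.\tag{4}$$
Given a polynomial-time separation algorithm, the ellipsoid method solves this dual in polynomial time. It also yields an optimal primal solution supported on the constraints generated [8, Chapter 6]. It therefore suffices to minimize the right side of (4) for a given $q$.

Apply (3) with
$$\pi_\lambda(u,v)=\sum_{k=k_u+1}^{\min\{k_v,T\}}\mathcal D(k,\lambda)\sum_{a=a_\lambda(u)}^{k}q(a,\lambda).$$
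Attack $(a,\lambda)$ is active at time $k$ exactly when $a\le k$ and $f_\lambda(j)<a$ for all $1\le j<k$. For a link $(u,v)$ with $k_u<k\le k_v$, this condition implies $a_\lambda(u)\le a\le k$. For links of $R^*_\lambda$, the converse follows from (2).

Thus, the penalties of any chain sum to at least $\sum_aq(a,\lambda)\mathcal P(\boldsymbol\eta,a,\lambda)$, with equality for $R^*_\lambda$. The record chains are nested, so a minimizer of (3) minimizes the right side of (4). We find one with $\ell+1$ APSP computations. ∎

## 5 Lower Bounds

### 5.1 Dependence on the Horizon

We use Ben-Or's theorem [9]: an algebraic computation tree that decides membership in a subset of $\mathbb R^n$ with $K$ connected components has depth $\Omega(\log K)-O(n)$.

**Proposition 3.** *An algebraic computation tree that finds an optimal schedule has depth $\Omega(T\log T)$, even with one attack type, $\Delta=\{0,1\}$, and $C_d=0$.*

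*Proof.* Let $C=FP(0)=1$, $FP(1)=0$, and $n=\lfloor T/3\rfloor$. For $y\in[0,n]^n$, form the damage sequence from the blocks $(n,y_i,0)$, padded with zeros.

An attack at the start of block $i$ earns $n$ if the delay there is $0$, and $n+y_i$ otherwise. Every other attack earns at most $n$. Let $y_{(1)}\le\dots\le y_{(n)}$ be the sorted coordinates, and put $y_{(0)}=0$. The optimal loss is
$$n+\min_{0\le j\le n}\big(n-j+y_{(j)}\big).$$
It equals $2n$ exactly when $y_{(j)}\ge j$ for all $j$. This condition and $\sum_iy_i=n(n+1)/2$ hold together exactly when $y$ is a permutation of $(1,\dots,n)$.

Given an optimal schedule, its loss, the sum, and the condition $y\in[0,n]^n$ can all be checked in $O(n)$ steps. We have thereby decided membership in a set with $n!$ components, and Ben-Or's theorem applies. ∎

### 5.2 Two Ordered Families

**Theorem 3.** *If the attack types form a union of two ordered families, deciding whether some schedule has loss at most a given number is strongly NP-complete. This holds even with integer delays and $C_d=0$.*

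*Proof.* The loss of a schedule can be evaluated in polynomial time, so the problem is in NP. We reduce from vertex cover in planar graphs of maximum degree three, which is NP-hard [10]. We assume that the graph has an edge and no isolated vertices.

**1) Preparing the Graph.** Every planar graph of maximum degree at most four has a two-page book embedding, computable in polynomial time [11]. This is an ordering of the vertices and a partition of the edges into two *pages*, neither of which contains edges $(u,v)$ and $(u',v')$ with $u<u'<v<v'$.

Replace each vertex of degree $r$ by a path of $2r-1$ consecutive vertices. Attach its edges to the odd-numbered path vertices, one each. Attach the leftward edges first, nearest endpoint first, and then the rightward edges, farthest endpoint first. This creates no crossing.

The even-numbered vertices form the unique minimum cover of the path, of size $r-1$. The odd-numbered vertices form a cover of size $r$. Hence the replacement raises the vertex cover number by exactly $r-1$.

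Each new vertex $v$ has at most one original edge. Put the path edge $(v-1,v)$, if present, on a page that does not contain this original edge. We obtain a graph on $\{1,\dots,n\}$ in which each vertex is the right end of at most one edge per page.

**2) Representing a Page by Lines.** For each page, we construct integers $z(i)\in[0,n^3]$ and $\beta_v\in[0,n^2]$ with the following property.

> (∗) For every edge $(u,v)$ of the page with $u<v$, the function $\phi_v(i)=z(i)-\beta_v i$ attains its maximum over $\{1,\dots,v\}$ exactly at $u$ and $v$.

For $v\ge2$, let $p(v)$ be the left neighbor of $v$ on the page, or $v-1$ if there is none. These parent pointers form a noncrossing tree rooted at $1$.

The descendants of $v$, including $v$, form an interval $[v,L(v)]$. To see this, let $v<i<x$, where $x$ is a descendant of $v$. The path from $v$ to $x$ either contains $i$ or has an edge passing over $i$. In the second case, noncrossing gives $v\le p(i)<i$, and induction on $i$ shows that $i$ is a descendant.

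Set
$$\beta_v=nL(v)-v,\qquad z(1)=0,\qquad z(v)=z(p(v))+\beta_v\,(v-p(v)).$$
These numbers lie in the required ranges. Let $2\le i<v$. If $i$ is an ancestor of $v$, then $L(i)\ge L(v)$, so $\beta_i>\beta_v$. Otherwise $L(i)<v\le L(v)$, so $\beta_i<\beta_v$. Moreover, for every $i\ge2$,
$$\phi_v(i)-\phi_v(p(i))=(\beta_i-\beta_v)(i-p(i)).$$
Thus, $\phi_v$ strictly increases from the root to $p(v)$ and is equal at $p(v)$ and $v$. It strictly decreases from parent to child along every other tree edge within $\{1,\dots,v\}$. This proves (∗).

**3) Constructing the Game.** Let $M=3n^3$, $k_i=(i+1)M$, $T=k_n+1$, and $E=\{1,\dots,2n+1\}$. Define false alarm costs by
$$c(2n+1)=0,\qquad c(2i)=c(2i+1)+n+1,\qquad c(2i-1)=c(2i)+1,$$
and realize them with $C=c(1)$ and $FP=c/C$. Put $C_d=0$, $B=\sum_{i=1}^nc(2i)$, and $H=B+n+1$.

Each type has a *start* $a$ and a *deadline* $b$. Its damage is $H$ at times $a$ and $b+1$, and zero elsewhere. Call the type *caught* if its attack starting at $a$ is detected by time $b$. The best payoff for this type is $H$ if it is caught, and $2H$ otherwise. There are two kinds of types.

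- For vertex $i$, let $\delta(\eta)=\eta$, $a=k_i-2i$, and $b=k_i$.
- For edge $(u,v)$ with $u<v$, use the function $\phi_v$ of its page. Let $a=M+\phi_v(v)$, $b=k_v$, and
$$\delta(2i-1)=iM-\phi_v(i),\qquad\delta(2i)=\delta(2i-1)+1\quad(1\le i\le n),\qquad\delta(2n+1)=\delta(2n)+1.$$

Since $|\phi_v|\le n^3$, all delays are positive and $1\le a\le b<T$. All integers in the construction are polynomially bounded.

For an edge type, the delay increments between consecutive thresholds equal $1$, except that
$$\delta(2i+1)-\delta(2i)=M-1-z(i+1)+z(i)+\beta_v\ge1\qquad(1\le i<n).$$
Hence the edge types of each page are ordered by $\beta_v$. The vertex types have all increments equal to $1$, so they can be placed at the beginning of either family.

**4) Correctness.** For $\kappa\le n$, we show that a vertex cover of size at most $\kappa$ exists if and only if some schedule has loss at most $H+B+\kappa$.

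Given a cover $S$, use threshold $2i-1$ at time $k_i$ if $i\in S$, and $2i$ otherwise. Use $2n+1$ at all other times. Every vertex type is caught. For an edge $(u,v)$ and $i\in S\cap\{u,v\}$, property (∗) gives $k_i-\delta(2i-1)=M+\phi_v(i)=a$. The edge type is therefore caught too, and the loss is $H+B+|S|$.

Conversely, suppose that a schedule has loss at most $H+B+\kappa<2H$. Then all types are caught, and the operating cost is at most $B+\kappa$.

Catching vertex type $i$ requires a threshold of at most $2i$ at some time $k'_i\in[k_i-2i,k_i]$. These intervals are disjoint, so these timesteps already cost at least $B$. A threshold below $2i-1$ at $k'_i$, or below $2n+1$ at any remaining time, would add more than $n$. Hence $\eta_{k'_i}\in\{2i-1,2i\}$, and all remaining thresholds equal $2n+1$. The set $S=\{i:\eta_{k'_i}=2i-1\}$ has size at most $\kappa$.

Suppose that the type of edge $(u,v)$ is caught at time $k\le k_v$. The threshold there is not $2n+1$, because $k-\delta(2n+1)<k_v-\delta(2v-1)=a$. So $k=k'_i$ for some $i\le v$, and
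$$M+\phi_v(v)\le k-\delta(\eta_k)\le M+\phi_v(i)-\mathbf 1[i\notin S].$$
By (∗), this forces $i\in S\cap\{u,v\}$. Therefore, $S$ is a vertex cover. ∎

## 6 Related Work

The closest results are those of Ghafouri et al. [1, 2]. The game, its attack types, and the idea of minimizing operating cost under a damage bound and then searching over that bound are theirs. We add the graph of Section 4.1, whose layers have only $O(d)$ nodes despite the change costs, the nesting of records in Section 4.2, and the lower bounds. For a small number of types and a short horizon, the bound of [2] can be smaller than that of Theorem 2. Their algorithm also applies to types that are not ordered.

Laszka et al. [12] choose thresholds for several detectors when the damage does not vary with time. Umsonst et al. [13] use randomized thresholds as a moving target defense, modeling one period with a constant threshold as a Bayesian game. Proposition 2 instead randomizes over whole schedules, with time-varying damage and change costs.

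Several of our tools are borrowed. Halving a known update sequence while compressing the graph to the affected nodes goes back to Eppstein's work on minimum spanning trees [6]. Chen et al. [7] develop this approach for general vertex sparsifiers, and Part 3 of the proof of Theorem 1 adapts it to exact distances in layered graphs. Segment trees, lower envelopes of lines, and balanced trees of matrix products are standard. Solving a security game through a best-response oracle is also an established method; see Xu [14]. Our contribution in Proposition 2 is the oracle.

## 7 Concluding Remarks

With one attack type and bounded delays, finding an optimal schedule has complexity $\Theta(T\log T)$ in the algebraic computation tree model. With unrestricted delays, the worst-case bound falls from $O(T^6)$ to $O(T^4\log T)$ by elementary means, and to $O(T^{4-\varepsilon})$ using subcubic APSP. With many types, one ordered family is tractable, while two are strongly NP-hard.

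Our results are theoretical, and we report no experiments. We have not shown that the dependence on $d$ or $|E|$ is optimal. It also remains open how well the optimal loss can be approximated in polynomial time when the types are not ordered.
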